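\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Cp}{C_{\mathrm{pol}}}
\newcommand{\St}{\Phi^{[S]}_h}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Information-optimal Strang splittings of multivariate\\ stochastic differential equation models}
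\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Strang pseudo-likelihood of a diffusion with additive noise depends on how the drift is split. Jensen, Cornelius and Ditlevsen found the errors of order $h^3$ in the mean and variance of a step of length $h$ in dimension one. We find the complete $h^3$ error in every dimension and then pass from moments to densities, expanding the Kullback--Leibler divergence and the squared Hellinger distance between the Strang and the true transition density up to $O(h^5)$. The $h^3$ term comes from the third cumulant and is the same for all splittings. The splitting enters at order $h^4$, through an explicit criterion in which the bias plays no part. We minimize this criterion in closed form for the double-well and FitzHugh--Nagumo models, and for models of Lorenz type we give a splitting with error $O(h^5)$. For gradient systems in any dimension with noise level $\sigma$, we prove that linearization around a stable fixed point has error $O(\sigma^2h^3)$ uniformly in $\sigma$ and $h$, and that no other splitting with a convex quadratic potential has this property.
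\end{abstract}

\section{Introduction}

The transition density of a nonlinear stochastic differential equation (SDE) is rarely known, so likelihood inference from discrete observations rests on approximations of it. Splitting schemes supply approximations that are cheap and that tolerate superlinear drift \citep{buckwar}. The Strang splitting estimator of \citet{pss24} writes the drift as an affine part plus a remainder, solves the resulting Ornstein--Uhlenbeck (OU) equation exactly, and composes its flow with two half-steps of the remainder. The construction has recently been carried over to multiplicative noise \citep{pss26,fang}.

Any affine part may be used, and the choice matters in practice. It was studied by \citet{jcd}, whose main theorem gives the terms of order $h^3$ in the errors of the conditional mean and variance for scalar SDEs. They use the two terms as competing criteria for selecting a splitting. Among the problems they leave open are the extension of the expansions to several dimensions, and the formulation of optimality through an information-theoretic discrepancy between transition densities. They also conjecture that the good performance of linearization around fixed points persists in multivariate gradient systems. This paper addresses all three.

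Our contributions are as follows. In Section \ref{sec:main}, we determine the $h^3$ error for all smooth test functions, in any dimension, for any constant diffusion matrix and without a one-sided Lipschitz condition (Theorem \ref{thm:moments}). Besides a bias $B$ and a covariance error $V$, it contains an error $K$ in the third cumulant that no splitting can change. Our main result, Theorem \ref{thm:info}, shows that the Kullback--Leibler divergence of one step is
\[
\frac{h^3}{12}\|K\|^2+\frac{h^4}{4}\Big(\|V\|^2+\langle K,\sD V\rangle+\text{terms free of the splitting}\Big)+O(h^5),
\]
where $\sD$ is a symmetrized derivative. In Section \ref{sec:optimal}, we use this formula to find optimal splittings, and we prove a precise form of the conjecture on gradient systems, together with a uniqueness statement (Theorem \ref{thm:fixed}). Throughout, accuracy refers to transition densities; we make no claim about the finite-sample risk of the estimator.

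Several of our tools are classical. Weak errors of splitting schemes have been described by commutators of generators \citep{lm} and by word series \citep{alamo}, and Theorem \ref{thm:moments} evaluates such a commutator. Small-time expansions of transition densities are given by \citet{dacunha}, \citet{ait}, \citet{li} and \citet{iguchi}; like the first of these, we condition Girsanov's formula on the endpoint. Expanding relative entropy in cumulants is familiar from the entropic central limit theorem \citep{bobkov}. Upper bounds in relative entropy are known for discretization schemes \citep{altschuler} and for Gaussian approximations under small noise \citep{sanz}. To rank splittings one needs more, namely the exact first two coefficients of the divergence.

\section{Strang splitting estimator}

\subsection{Problem setup}
We fix the parameter of the model, omit it from the notation, and consider
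\begin{equation}\label{eq:sde}
dX_t=F(X_t)\,dt+\Sigma\,dW_t,\qquad X_0=x\in\R^d,\qquad C=\Sigma\Sigma^\top .
\end{equation}
Let $\Cp^m$ be the class of $C^m$ functions whose derivatives of order at most $m$ each have polynomial growth. The letter $c$ denotes positive constants that may change from line to line. We use the following assumptions.
\begin{enumerate}
\item[\textbf{A1.}] $F\in\Cp^m$, where $m=\infty$ unless stated otherwise.
\item[\textbf{A2.}] $y^\top\Lambda F(y)\le c(1+|y|^2)$ on $\R^d$ for some positive definite matrix $\Lambda$.
\item[\textbf{A3.}] $C$ is positive definite.
\end{enumerate}
Every one-sided Lipschitz drift satisfies \textbf{A2}, and so does the Lorenz drift. By It\^o's formula and Gronwall's lemma, \textbf{A1} and \textbf{A2} give a global solution with $\sup_{t\le1}\E|X_t|^r\le c_r(1+|x|)^r$ for all $r\ge2$. Under \textbf{A3}, $X_h$ has a density $p_h(x,\cdot)$.

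\subsection{The splitting scheme and the pseudo-likelihood}
A \emph{splitting} is a decomposition $F=L+N$ with $L(y)=Ay+v$. This includes the form $A(y-b)$ used by \citet{jcd}. Since $N$ also satisfies \textbf{A2}, its flow $f_t$ exists for $t\ge0$, is a diffeomorphism onto its range, and obeys $|f_t(y)|\le c(1+|y|)$ for $t\le1$. The one-step prediction of \citet{pss24} is
\[
\St(x)=f_{h/2}\big(\mu_h(f_{h/2}(x))+\xi_h\big),\qquad
\mu_h(y)=e^{Ah}y+\int_0^he^{As}v\,ds,
\]
where $\xi_h$ is centred Gaussian with covariance $\Omega_h=\int_0^he^{As}Ce^{A^\top s}ds$. Under \textbf{A3}, let $\phi_{\Omega_h}$ be the density of $\xi_h$. The density $q_h(x,\cdot)$ of $\St(x)$ vanishes outside the range of $f_{h/2}$, and Liouville's formula gives
\begin{equation}\label{eq:q}
q_h\big(x,f_{h/2}(y)\big)=\phi_{\Omega_h}\big(y-\mu_h(f_{h/2}(x))\big)\exp\Big(-\int_0^{h/2}\dv N(f_s(y))\,ds\Big).
\end{equation}
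The estimator maximizes $\prod_kq_h(x_{t_{k-1}},x_{t_k})$. An \emph{adaptive} scheme chooses $(A,v)$ from the starting point of each step. The splitting is then frozen during the step, and all spatial derivatives below are taken with $(A,v)$ held fixed.

We write $O(h^r)$ for a quantity bounded by $c\,h^r(1+|x|)^c$ for all $h\in(0,1]$ and $x\in\R^d$, with $c$ uniform over bounded sets of splittings $(A,v)$.

\section{Moments and densities of one-step predictions}\label{sec:main}

Put $M=DF$ and $P=DN=M-A$. We write $\Delta_C=\sum C_{ij}\partial_i\partial_j$, $\partial_u=\sum u_i\partial_i$ for a vector $u$, and $D^2F:G=\sum G_{ij}\partial_i\partial_jF$ for a matrix $G$. Differential operators act entrywise, and $[\cdot,\cdot]$ applied to two matrices or operators is their commutator. A symmetric $j$-tensor $T$ is identified with the form $T[\lambda]=\sum T_{i_1\dots i_j}\lambda_{i_1}\cdots\lambda_{i_j}$. The generators of the two subsystems and of \eqref{eq:sde} are
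\[
\cA=\partial_L+\tfrac12\Delta_C,\qquad \cN=\partial_N,\qquad \cL=\cA+\cN .
\]
We start from a version of the usual generator expansion. All proofs are in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:gen}
Assume \textbf{A1} with $2\le m<\infty$ and \textbf{A2}, and let $\varphi\in\Cp^{m+2}$. Up to $O(h^{m/2+1})$, the expectations $\E\varphi(X_h)$ and $\E\varphi(\St(x))$ equal the sums of the terms of degree less than $m/2+1$ in the formal power series $e^{h\cL}\varphi(x)$ and $e^{h\cN/2}e^{h\cA}e^{h\cN/2}\varphi(x)$, respectively.
\end{lemma}

\begin{thm}\label{thm:moments}
Assume \textbf{A1} with $m=6$ and \textbf{A2}. For $\varphi\in\Cp^8$,
\[
\E\varphi(\St(x))-\E\varphi(X_h)=h^3\cE\varphi(x)+O(h^4),\qquad
\cE=\sum B_i\partial_i+\frac12\sum V_{ij}\partial_i\partial_j+\frac16\sum K_{ijk}\partial_i\partial_j\partial_k .
\]
The errors of $\St(x)$ in mean, covariance and third cumulant are $h^3B$, $h^3V$ and $h^3K$, up to $O(h^4)$. With all functions evaluated at $x$, the coefficients are as follows.
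\begin{enumerate}[(i)]
\item The bias is given by
\begin{align}
12B={}&D^2F[L,L+\tfrac12N]+(PA-2AP-\tfrac12P^2)L+(A^2+PA-\tfrac12AP)N\notag\\
&+(\Delta_CM)(L+\tfrac14N)+D^2F:\big((A-\tfrac12P)C\big)-(A+\tfrac14P)\Delta_CF+\tfrac14\Delta_C^2F.\label{eq:B}
\end{align}
\item The covariance error is given by
\begin{equation}\label{eq:V}
\begin{aligned}
12V&=ACA^\top-MCM^\top+RC+CR^\top,\\
R&=2\partial_FM-\tfrac32\partial_NM+\Delta_CM+\tfrac32[M,A]+\tfrac12(A^2-M^2).
\end{aligned}
\end{equation}
\item The third cumulant error does not depend on the splitting:
$K[\lambda]=\tfrac12\,\lambda\cdot D^2F[C\lambda,C\lambda]$.
\end{enumerate}
If only $m=5$, the same holds with $O(h^{7/2})$ in place of $O(h^4)$.
\end{thm}

For $d=1$, $B$ and $V$ reduce to the functions $B_\theta$ and $\Delta V_\theta$ of \citet[Theorem 3.2]{jcd}. The remainder $O(h^4)$ is stated there for $F\in C^5$, which is slightly too little. To see this, take $\Sigma=1$, $L=0$, $x=0$ and a compactly supported $F\in C^5$ equal to $|y|^{11/2}$ near $0$. Then $B(0)=0$, while the bias $\int_0^{h/2}\E F(f_s(W_h))ds-\int_0^h\E F(X_s)ds$ is asymptotic to $(\frac12-\frac4{15})\E|W_1|^{11/2}h^{15/4}$.

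\medskip
Moment errors do not by themselves say how far apart the densities are, nor how $B$, $V$ and $K$ should be weighed against each other. We therefore study
\[
\KL_h(x)=\int q_h\log\frac{q_h}{p_h}\,dy,\qquad H_h^2(x)=\int\big(\sqrt{q_h}-\sqrt{p_h}\big)^2dy .
\]
The divergence in the opposite direction can be infinite: in the double-well model, $f_{h/2}$ has bounded range. For symmetric $j$-tensor fields define
\[
\langle T,T'\rangle=\sum T_{i_1\dots i_j}T'_{k_1\dots k_j}(C^{-1})_{i_1k_1}\cdots(C^{-1})_{i_jk_j},\qquad
\|T\|^2=\langle T,T\rangle,\qquad
(\sD T)[\lambda]=\partial_{C\lambda}T[\lambda].
\]
Thus $\sD T$ is a symmetric $(j+1)$-tensor. Single bars denote Euclidean norms. The following is our main result.

\begin{thm}\label{thm:info}
Under \textbf{A1}--\textbf{A3},
\begin{equation}\label{eq:main}
\KL_h(x)=\frac{h^3}{12}\|K\|^2+\frac{h^4}{12}\Big(\langle K,\cL K\rangle+\|\sD K\|^2\Big)+\frac{h^4}{4}J+O(h^5),
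\end{equation}
and $H_h^2(x)=\frac12\KL_h(x)+O(h^5)$. The only coefficient in \eqref{eq:main} that depends on the splitting is
\begin{equation}\label{eq:J}
J=\|V\|^2+\langle K,\sD V\rangle .
\end{equation}
\end{thm}

The orders reflect the scale $\sqrt h$ of one step. On that scale the errors in the third cumulant, the covariance and the mean have sizes $h^{3/2}$, $h^2$ and $h^{5/2}$, and they enter the divergence quadratically. This is why the bias is absent from \eqref{eq:main}. The term $\langle K,\sD V\rangle$ arises because a covariance error that varies in space creates skewness, which can offset part of $K$.

\section{Optimal Strang splitting}\label{sec:optimal}

We call a splitting \emph{optimal at $x$} within a given family if it minimizes $J(x)$. In a compact family, such a splitting attains the smallest values of both $\KL_h(x)$ and $H_h^2(x)$ up to $O(h^5)$, because the remainder in \eqref{eq:main} is uniform. Every non-optimal member loses a positive multiple of $h^4$.

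If one splitting is used for all observations, it is natural to average over an invariant density. The criterion then becomes a least squares problem for $V$, whose target is in general not zero.

\begin{prop}\label{prop:average}
Assume \textbf{A1}--\textbf{A3}. Let $\pi$ be a positive $C^1$ probability density with all moments finite and $\nabla\log\pi$ of polynomial growth. Put $(V_\pi)_{ij}=\frac1{2\pi(x)}\sum_k\partial_k(\pi K_{ijk})$. Then
\[
\int\KL_h\,\pi\,dx=\frac{h^3}{12}\int\|K\|^2\pi\,dx+\frac{h^4}{4}\Big(\int\|V-V_\pi\|^2\pi\,dx+c_\pi\Big)+O(h^5),
\]
where the real number $c_\pi$ does not depend on the splitting.
\end{prop}

\subsection{Potential models}
Let $F=-\nabla U$ and $\Sigma=\sigma I$, where $U\in\Cp^\infty$ has Hessian bounded below; that is, $F$ is one-sided Lipschitz. We consider symmetric $A$, so that both subsystems are gradient systems. All Taylor linearizations of $F$ are of this kind. At a given $x$, a splitting is described by $A$ and $n=N(x)$.

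\begin{prop}\label{prop:convex}
Replacing a symmetric $A$ by $-(A^2)^{1/2}$, with $n$ unchanged, never increases $J(x)$. On negative semidefinite $A$, the criterion $J(x)$ is a convex function of $(A^2,n)$.
\end{prop}

So the local problem is a convex program in every dimension, and a repelling OU part brings no gain even where $U$ is concave. A minimizer over all splittings need not exist, in which case one minimizes over a compact family.

\paragraph{Fixed point linearization}
The criterion $J$ describes $h\to0$ at fixed $\sigma$. The merit of linearizing around a fixed point appears when we ask for uniformity in $\sigma$. Let $x^*$ be a local minimum of $U$ with $M_*=DF(x^*)$ negative definite. Let $\mathcal R$ be a Borel neighbourhood of $x^*$ on which $U(x)-U(x^*)\ge c|x-x^*|^2$, such as either outer region of the double-well partition in \citet{jcd}. Let $\pi_\sigma\propto1_{\mathcal R}e^{-2U/\sigma^2}$ be the invariant density conditioned on $\mathcal R$, and put
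\[
\bar H^2(h,\sigma)=\int H_h^2(x)\,\pi_\sigma(x)\,dx .
\]
By Theorem \ref{thm:info}, every splitting has $\lim_{h\to0}h^{-3}\bar H^2(h,\sigma)=\frac{\sigma^2}{96}\int|D^3U|^2\pi_\sigma\,dx$. Hence $\sigma^2h^3$ is the best possible uniform rate when $D^3U(x^*)\neq0$.

\begin{thm}\label{thm:fixed}
In every dimension, the following holds.
\begin{enumerate}[(i)]
\item The fixed point linearization $L(y)=M_*(y-x^*)$ satisfies $\bar H^2(h,\sigma)\le c\,\sigma^2h^3$ for all $h,\sigma\in(0,1]$.
\item Fix any other splitting with $A$ symmetric and $2A+M_*$ negative definite. Then there are $c,h_0>0$ such that $\liminf_{\sigma\to0}\bar H^2(h,\sigma)\ge c\,h^5$ for all $h\in(0,h_0]$.
\end{enumerate}
\end{thm}

Part (ii) covers all negative semidefinite $A$, with arbitrary $v$. Some restriction on $A$ is needed: for quadratic $U$, the splitting $L(y)=-M_*(y-x^*)$ is also exact.

\subsection{The double-well and FitzHugh--Nagumo models}
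Let $g(u)=(u-u^3)/\varepsilon$ with $\varepsilon>0$. The FitzHugh--Nagumo model has
\[
F(x)=\big(g(x_1)+(\alpha-x_2)/\varepsilon,\ \gamma x_1+\beta-x_2\big),\qquad \Sigma=\mathrm{diag}(\sigma_1,\sigma_2),\qquad\sigma_1,\sigma_2>0.
\]
Consider the splittings with $N=(N_1(x_1),0)$. At a given $x$ they are described by $a=A_{11}$ and $n=N_1(x_1)$. The Taylor linearizations compared by \citet{jcd} form a one-parameter subfamily.

\begin{prop}\label{prop:fhn}
Let $x_1\ne0$ and $\nu=\sigma_2/(\varepsilon\sigma_1)+3\gamma\sigma_1/\sigma_2$. This family has a unique optimal splitting at $x$, namely
\[
a=\frac{2\nu^2g'-9\sigma_1^2(g'')^2}{2\nu^2-12\sigma_1^2g'''},\qquad
n=\frac43F_1(x)+\frac{2\big(a^2-(g')^2\big)+5\sigma_1^2g'''}{3g''},
\]
with derivatives evaluated at $x_1$. For the double-well model, where $d=1$ and $F-g$ is constant, the optimum over all splittings is given by the same formulas with $\nu=0$ and $\sigma_1=\sigma$. In that case $A=-9x^2/(2\varepsilon)$.
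\end{prop}

The value of $n$ may diverge as $x_1\to0$, so near $x_1=0$ the minimization should be restricted to a compact family.

\subsection{Models of Lorenz type}
Wherever $K\ne0$, the error has exact order $h^3$ for every splitting. We can describe the models in which this obstruction is absent. In them, the splitting affects the order of the error.

\begin{prop}\label{prop:lorenz}
Assume \textbf{A1} and \textbf{A3}. Then $K\equiv0$ if and only if $F$ is a polynomial of degree at most two whose quadratic part $Q$ satisfies $y^\top C^{-1}Q(y)\equiv0$. In that case \textbf{A2} holds and $\KL_h(x)=\frac14h^4\|V\|^2+O(h^5)$. Moreover, for each $x$, the splitting determined by
\[
A=DF(x),\qquad N(x)=\tfrac43F(x)
\]
has $\KL_h(x)\le c\,h^5$, with $c$ locally bounded in $x$.
\end{prop}

An example is the Lorenz system, where $Q(y)=(0,-y_1y_3,y_1y_2)$, with $\Sigma=\mathrm{diag}(\sigma_1,\sigma_2,\sigma_2)$. Taylor linearization at $x$ uses the same $A$ but $N(x)=0$. By \eqref{eq:V} it has $V_{12}=-\sigma_1^2F_3/6$ and $V_{13}=\sigma_1^2F_2/6$, so its error has exact order $h^4$ unless $F_2(x)=F_3(x)=0$. A change of the constant term in $L$ thus gains a full order.

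\section{Conclusion}
The discrepancy between the Strang and the true transition density provides a single explicit criterion for choosing a splitting in any dimension. Its leading term is fixed by the model, and its next term involves the splitting only through the covariance error. This is consistent with the simulations of \citet{jcd}, in which minimizing the average variance error did slightly better than minimizing the average bias. In gradient systems, fixed point linearization is singled out by its uniform accuracy under small noise. Theorem \ref{thm:moments} allows singular $C$, but our results on densities do not, since the coordinates of a hypoelliptic step live on different scales. Expansions that are uniform in the time scale separation of a slow--fast system also remain to be found.

\section{Proofs}\label{sec:proofs}

\subsection{Moments}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
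Let $\cG$ be one of $\cL,\cA,\cN$, with process $Y$ started at $x$ and transition operators $T_t$. The moment bounds from \textbf{A2} show that $T_t$, $t\le1$, preserves bounds of the form $O(h^r)$, and that $\E|Y_t-x|^2=O(t)$. For $\psi\in\Cp^k$ with $0\le k\le m+2$, we claim that
\[
T_t\psi=\sum_{j<k/2}\frac{t^j}{j!}\cG^j\psi+O(t^{k/2}).
\]
This is clear for $k=0$, and follows from the mean value theorem for $k=1$. For $k\ge2$ it follows by induction from Dynkin's formula $T_t\psi=\psi+\int_0^tT_s\cG\psi\,ds$, as $\cG\psi\in\Cp^{k-2}$. Apply the claim to $T^{\cL}_h\varphi$, and three times to $\E\varphi(\St(x))=T^{\cN}_{h/2}T^{\cA}_hT^{\cN}_{h/2}\varphi(x)$. At each stage the coefficient of $h^j$ lies in $\Cp^{m+2-2j}$, so every remainder is $O(h^{m/2+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
The symmetric Baker--Campbell--Hausdorff formula \citep[Section III.4.2]{hlw} is the identity of formal series
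\[
e^{h\cN/2}e^{h\cA}e^{h\cN/2}=\exp\big(h\cL+h^3\cE+O(h^5)\big),\qquad
\cE=\tfrac1{12}\big[\cA+\tfrac12\cN,[\cA,\cN]\big].
\]
Hence
\begin{equation}\label{eq:bch}
e^{h\cN/2}e^{h\cA}e^{h\cN/2}-e^{h\cL}=h^3\cE+\tfrac12h^4(\cL\cE+\cE\cL)+O(h^5).
\end{equation}
By Lemma \ref{lem:gen}, the first assertion follows once we have computed this $\cE$. Let $\cH=\partial_u+\frac12\Delta_C$ and $\cG=\partial_w+\frac12\sum G_{ij}\partial_i\partial_j$, for vector fields $u,w$ and a symmetric matrix field $G$. The product rule gives
\begin{equation}\label{eq:comm}
\begin{aligned}
{}[\cH,\cG]={}&\partial_{\cH w-\cG u}+\frac12\sum\big(\cH G+Dw\,C+C\,Dw^\top-Du\,G-G\,Du^\top\big)_{ij}\partial_i\partial_j\\
&+\frac12\sum C_{kl}(\partial_kG_{ij})\,\partial_i\partial_j\partial_l .
\end{aligned}
\end{equation}
A first application shows that $[\cA,\cN]$ is the operator $\cG$ with
\[
w=PL-AN+\tfrac12\Delta_CF,\qquad G=PC+CP^\top .
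\]
Now apply \eqref{eq:comm} to this $\cG$ with $u=L+\frac12N$, so that $[\cH,\cG]=12\cE$. We have
\begin{align*}
Du&=A+\tfrac12P=\tfrac12(M+A),\qquad Dw=\partial_LM+PA-AP+\tfrac12\Delta_CM,\\
\Delta_Cw&=(\Delta_CM)L+2D^2F:(AC)-A\Delta_CF+\tfrac12\Delta_C^2F,\\
\cG u&=(A+\tfrac12P)w+\tfrac12D^2F:(PC).
\end{align*}
Substitution in $12B=Dw\,u+\frac12\Delta_Cw-\cG u$ gives \eqref{eq:B}. The second-order part gives
\[
12V=RC+CR^\top-Du\,CP^\top-PC\,Du^\top,\qquad R=\cH M+Dw-Du\,P.
\]
This is \eqref{eq:V}, because $Du\,CP^\top+PC\,Du^\top=MCM^\top-ACA^\top$, $2Du\,P=M^2-A^2-[M,A]$, $[P,A]=[M,A]$ and $u+L=2F-\frac32N$. The third-order part has symbol $\lambda\cdot D^2F[C\lambda,C\lambda]=12\cdot\frac16K[\lambda]$.

Finally, take for $\varphi$ the monomials in $y-x$ of degrees one to three. These moments are $O(h)$ under both laws and differ by $O(h^3)$. Passing from moments to cumulants therefore changes the differences only by $O(h^4)$.
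\end{proof}

\subsection{Densities}
The scheme, the assumptions and all terms of \eqref{eq:main} are unchanged by the change of variables $y\mapsto C^{-1/2}y$, so we take $C=I$. Let $\tau=\sqrt h$, let $\phi$ be the standard normal density, and let $Z^X$ and $Z^S$ be the images of $X_h$ and $\St(x)$ under
\begin{equation}\label{eq:std}
y\mapsto\tau^{-1}\big(I-\tfrac h2M(x)\big)\big(y-x-hF(x)\big).
\end{equation}
We first compute the cumulants of $Z^X$ and $Z^S$. We then show that their laws have expansions, which the cumulants identify, and finally we control the tails.

Generating functions are formal series in $\lambda$, and estimates for them are meant coefficient by coefficient. Put $\chi^X=\log\E e^{\lambda\cdot Z^X}-\frac12|\lambda|^2$, and define $\chi^S$ likewise.

\begin{lemma}\label{lem:cum}
Both $\chi^X$ and $\chi^S$ are $O(\tau^3)$. Their terms of degree $j$ in $\lambda$ have expansions in the powers $\tau^k$ with $k\equiv j \pmod 2$. For some form $K_5$ of degree five,
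\begin{equation}\label{eq:chi}
\chi^S-\chi^X=\frac{\tau^3}6K+\tau^4\Big(\frac12V+\frac1{12}\sD K\Big)+\tau^5\Big(B+\frac1{12}\cL K+\frac14\sD V+K_5\Big)+O(\tau^6).
\end{equation}
\end{lemma}

\begin{proof}
For a differential operator $\cG$, let $\cG_\lambda=e^{-\lambda\cdot x}\cG e^{\lambda\cdot x}$. Then
\[
\cL_\lambda=\tfrac12|\lambda|^2+\cL+\partial_\lambda+\lambda\cdot F,\qquad
\cN_\lambda=\cN+\lambda\cdot N,\qquad\cA_\lambda=\cL_\lambda-\cN_\lambda,
\]
where $\partial_\lambda=\lambda\cdot\nabla_x$. By Lemma \ref{lem:gen}, the moment generating functions $m_X$ and $m_S$ of $X_h-x$ and $\St(x)-x$ have the expansions $e^{h\cL_\lambda}1$ and $e^{h\cN_\lambda/2}e^{h\cA_\lambda}e^{h\cN_\lambda/2}1$ to every order. The constant $\frac12|\lambda|^2$ commutes with everything, and the rest of each operator has degree at most one in $\lambda$. So after removing the factor $e^{h|\lambda|^2/2}$, the coefficient of $h^k$ has degree at most $k$ in $\lambda$. Taking logarithms preserves this property. Thus, for both laws, the cumulants of order $j\ge3$ are $O(h^j)$.

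Let $E=\cE_\lambda1=B+\frac12V+\frac16K$, a polynomial in $\lambda$, and let $\ell=\cL_\lambda1$. From \eqref{eq:bch} and $m_X=1+h\ell+O(h^2)$,
\[
\log m_S-\log m_X=h^3E+\tfrac12h^4E_1+O(h^5),
\]
where, by Leibniz' formula,
\[
E_1=\cL_\lambda E+\cE_\lambda\ell-2\ell E
=\cL E+\lambda\cdot\nabla_xE+\sum_{1\le|\alpha|\le3}\frac1{\alpha!}\,\frac{\partial^\alpha E}{\partial\lambda^\alpha}\;\lambda\cdot\frac{\partial^\alpha F}{\partial x^\alpha}.
\]
The terms with $|\alpha|\ge2$ have degree at most two in $\lambda$. Put $K^M[\lambda]=(M^\top\lambda)\cdot\nabla_\lambda K[\lambda]$. Reading off degrees three and four, the third and fourth cumulants differ by
\[
h^3K+h^4\big(\tfrac12\cL K+\tfrac32\sD V+\tfrac12K^M\big)+O(h^5)\qquad\text{and}\qquad 2h^4\sD K+O(h^5).
\]
The map \eqref{eq:std} subtracts $hF$ from the mean increment and then replaces $\lambda$ by $\tau^{-1}(\lambda-\frac h2M^\top\lambda)$. This cancels $K^M$, and yields \eqref{eq:chi} and the parity statement. By Lemma \ref{lem:gen}, $X_h$ has mean $x+hF+O(h^2)$ and covariance $hI+\frac12h^2(M+M^\top)+O(h^3)$. So $Z^X$ has mean $O(\tau^3)$, covariance $I+O(\tau^4)$ and cumulants $O(\tau^j)$ for $j\ge3$. Hence $\chi^X=O(\tau^3)$, and the same follows for $\chi^S$.
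\end{proof}

Call a family of random vectors $Z=Z(\tau,x)$ \emph{regular} if all its moments are $O(1)$, and if there are polynomials $\Pi_0=1,\Pi_1,\dots$ in $z$, with $O(1)$ coefficients free of $\tau$, such that for every $m$
\begin{equation}\label{eq:regular}
\Big\|\mathrm{Law}(Z)-\sum_{k<m}\tau^k\Pi_k\,\phi\,dz\Big\|_{\mathrm{TV}}=O(\tau^m).
\end{equation}
Such an expansion may be integrated against any polynomial, by the Cauchy--Schwarz inequality and \eqref{eq:regular} with $2m$ in place of $m$.

We will also use \emph{localization}: to prove that an $O(1)$ quantity is $O(\tau^m)$, we may assume $\tau\le\tau_0$ and $1+|x|\le\tau^{-\delta}$, for any fixed $\tau_0,\delta>0$. Indeed, $1\le c\,\tau^m(1+|x|)^{m/\delta}$ in all other cases.

\begin{lemma}\label{lem:true}
The family $(X_h-x)/\tau$ is regular, and its density is at least $\exp(-c(1+|x|+|z|)^c)$ for almost every $z$.
\end{lemma}

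\begin{proof}
The process $Y_s=(X_{hs}-x)/\tau$, $s\le1$, has unit noise, drift $\tau F(x+\tau Y_s)$ and $O(1)$ moments. It does not explode, so Girsanov's theorem, applied up to exit times from balls, shows that its law has density $e^S$ with respect to Wiener measure, where
\[
S=\tau\int_0^1F(x+\tau w_s)\cdot dw_s-\frac{\tau^2}2\int_0^1|F(x+\tau w_s)|^2ds .
\]
Thus $Y_1$ has density $\phi(z)\,\E[e^S\mid w_1=z]$, with expectations under Wiener measure. By the Burkholder--Davis--Gundy inequality, the $m$th absolute moment of $S$ is $O(\tau^m)$, both under Wiener measure and under the law of $Y$. Hence
\[
\E\Big|e^S-\sum_{j<m}S^j/j!\Big|\le\E\big[|S|^m(1+e^S)\big]=O(\tau^m).
\]
Taylor's formula for $F$ gives $S=\sum_{1\le k<m}\tau^kS_k+O(\tau^m)$ in every $L^r$. Here $S_k$ is a linear combination, with $O(1)$ coefficients, of integrals $\int w_s^\alpha dw^i_s$ and $\int w_s^\alpha ds$. It follows that $e^S=\sum_{k<m}\tau^kG_k+O(\tau^m)$ in $L^1$, with $G_0=1$ and each $G_k$ in a finite sum of Wiener chaoses. The function $\Pi_k(z)=\E[G_k\mid w_1=z]$ is orthogonal to all Hermite polynomials of large degree, so it is a polynomial. Conditional expectation is an $L^1$ contraction, and \eqref{eq:regular} follows.

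For the lower bound, Jensen's inequality gives $\log\E[e^S\mid w_1=z]\ge\E[S\mid w_1=z]$. Given $w_1=z$, the path $w$ is a Brownian bridge, that is, a Brownian motion plus the drift $(z-w_s)/(1-s)$. This drift has $L^2$ norm at most $|z|+\sqrt{d/(1-s)}$, which is integrable in $s$. The martingale part of the stochastic integral has mean zero, so $|\E[S\mid w_1=z]|\le c(1+|x|+|z|)^c$.
\end{proof}

\begin{lemma}\label{lem:reg}
The families $Z^X$ and $Z^S$ are regular.
\end{lemma}

\begin{proof}
Write $\rho=1+|x|+|z|$. We show that if $Z$ is regular, then so is $\Psi_\tau(Z)$, for any $\Psi_t(z)$, depending on $x$ and smooth in $(t,z)\in[0,1]\times\R^d$, with the following properties:
\begin{enumerate}[(a)]
\item $\Psi_0(z)=z$, and the Taylor coefficients of $\Psi_t$ at $t=0$ are polynomials in $z$;
\item $|\Psi_t(z)|\le c\rho^c$, and there is $c_0$ such that each derivative in $(t,z)$ obeys such a bound on the set $t\rho^{c_0}\le1$.
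\end{enumerate}
The moments are $O(1)$ by (b). Taking images does not increase total variation norms, so it suffices to expand the image of $\Pi\phi\,dz$ for a polynomial $\Pi$.

Localize, and let $\mathcal B_r=\{|z|\le r\tau^{-\delta}\}$. If $\delta\le\frac12$ and $\tau_0$ are small, then $|\Psi_t(z)-z|+|D\Psi_t(z)-I|\le\tau^{1/2}$ on $\mathcal B_2$ for $t\le\tau$. So $\Psi_t$ is a diffeomorphism on $\mathcal B_2$, and $\Psi_t(\mathcal B_{1/2})\subset\mathcal B_1\subset\Psi_t(\mathcal B_2)$. The mass of $|\Pi|\phi$ outside $\mathcal B_{1/2}$ is $O(\tau^m)$ for all $m$. Up to this error, the image measure has density $1_{\mathcal B_1}g_\tau$, where
\[
g_t=\big((\Pi\phi)\circ\Psi_t^{-1}\big)\det D\Psi_t^{-1}.
\]
On $\mathcal B_1$ we have $\phi\circ\Psi_t^{-1}\le c\phi$, since $|z|\tau^{1/2}\le1$. Therefore $|\partial_t^mg_t|\le c\rho^c\phi$ for $t\le\tau$. By (a), the Taylor coefficients of $g_t$ at $t=0$ are $\phi$ times polynomials, and by (b) their coefficients are $O(1)$. Taylor's formula in $t$ gives the required expansion.

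Apply this first to a standard normal $Z$ and
\[
\Psi_t(z)=t^{-1}\Big(f_{t^2/2}\big(\mu_{t^2}(f_{t^2/2}(x))+t\,(\Omega_{t^2}/t^2)^{1/2}z\big)-x\Big).
\]
The expression in the large parentheses is smooth and vanishes at $t=0$, with $t$-derivative $z$ there, and (a) follows. The bound on $\Psi_t$ follows from $|f_s(y)-y|\le cs(1+|y|)^c$. For $c_0$ large and $t\rho^{c_0}\le1$, the time integral of $|DN|$ along both half-steps is bounded. Gronwall's lemma applied to the variational equations then gives the rest of (b). Hence $(\St(x)-x)/\tau$ is regular. A second application, with $\Psi_t(z)=(I-\frac12t^2M(x))(z-tF(x))$, to this family and to that of Lemma \ref{lem:true} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
\emph{Step 1: the polynomials.} Let $\Pi_k^X$ and $\Pi_k^S$ be the polynomials of $Z^X$ and $Z^S$, and let $D_k=\Pi_k^S-\Pi_k^X$. If $\Pi=\sum c_\alpha\mathrm{He}_\alpha$ in the Hermite basis, put $\widehat\Pi(\lambda)=\sum c_\alpha\lambda^\alpha$. Recall that $e^{\lambda\cdot z-|\lambda|^2/2}=\sum\lambda^\alpha\mathrm{He}_\alpha(z)/\alpha!$ and $\int\mathrm{He}_\alpha^2\phi=\alpha!$. Integrating \eqref{eq:regular} against each $\mathrm{He}_\alpha$ shows that $e^{\chi}$ has the expansion $\sum_k\tau^k\widehat\Pi_k$, for each of the two families.

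By Lemma \ref{lem:cum}, $e^\chi=1+\chi+O(\tau^6)$. Hence $\Pi_1=\Pi_2=0$ for both families, and $\widehat D_3,\widehat D_4,\widehat D_5$ are the three coefficients in \eqref{eq:chi}. Also, $\Pi_k$ has the parity of $k$. Forms of different degrees correspond to orthogonal polynomials in $L^2(\phi)$, and forms $T,T'$ of degree $j$ to polynomials with inner product $j!\langle T,T'\rangle$. Thus $\int D_3D_4\phi=0$ and
\begin{equation}\label{eq:inner}
\int D_3^2\phi=\frac{\|K\|^2}6,\qquad
\int D_4^2\phi=\frac{\|V\|^2}2+\frac{\|\sD K\|^2}6,\qquad
\int D_3D_5\phi=\frac{\langle K,\cL K\rangle}{12}+\frac{\langle K,\sD V\rangle}4 .
\end{equation}

\emph{Step 2: a crude bound.} By \eqref{eq:q}, $\log(\tau^dq_h(x,\St(x)))\le c(1+|x|+|\xi_h|)^c$. Together with the lower bound in Lemma \ref{lem:true} and the moment bounds for $(\St(x)-x)/\tau$, this gives
\begin{equation}\label{eq:crude}
\int q_h\big(\log^+(q_h/p_h)\big)^2dy=O(1).
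\end{equation}
In particular $\KL_h=O(1)$, so we may localize. The map \eqref{eq:std} is then invertible. Let $u\phi$ and $u'\phi$ be the densities of $Z^X$ and $Z^S$. Both discrepancies have the form $\int u\,\Theta(u'/u)\phi\,dz$, with
\[
\Theta(t)=t\log t-t+1\quad\text{for }\KL_h,\qquad\Theta(t)=(\sqrt t-1)^2\quad\text{for }H_h^2 .
\]

\emph{Step 3: the exceptional set.} Let $\mathcal B$ be the set of $z$ with $|z|\le\tau^{-\delta}$ at which both $u$ and $u'$ are within $\tau^{10}$ of their expansions $\sum_{k<40}\tau^k\Pi_k$. By \eqref{eq:regular} and Markov's inequality, $\int_{\mathcal B^c}\phi=O(\tau^{30})$. For small $\delta$ and $\tau_0$, both expansions lie in $[\frac34,\frac54]$ when $|z|\le\tau^{-\delta}$. So $u,u'\in[\frac12,\frac32]$ on $\mathcal B$, and a second use of \eqref{eq:regular} gives $\int_{\mathcal B^c}(u+u')\phi=O(\tau^{30})$. In both cases
\[
0\le u\,\Theta(u'/u)\le u+u'+u'\log^+(u'/u).
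\]
By \eqref{eq:crude} and the Cauchy--Schwarz inequality, $\mathcal B^c$ contributes $O(\tau^{15})$.

\emph{Step 4: the expansion.} On $[\frac12,\frac32]^2$, the function $u\,\Theta(u'/u)$ equals $\frac12\Theta''(1)(u'-u)^2$ plus a cubic form in $(u-1,u'-1)$, up to a fourth-order remainder. On $\mathcal B$ it therefore equals
\[
\Theta''(1)\Big(\tfrac12\tau^6D_3^2+\tau^7D_3D_4+\tau^8\big(\tfrac12D_4^2+D_3D_5\big)\Big)+\tau^9\Pi(z),
\]
up to $c\,\tau^{10}(1+|x|+|z|)^c$. Here $\Pi$ is a combination of $D_3D_6$, $D_4D_5$ and a cubic form in $(\Pi_3^X,\Pi_3^S)$, so it is odd. Extending the integrals of these polynomials from $\mathcal B$ to $\R^d$ costs $O(\tau^{15})$, after which the odd terms vanish. Now insert \eqref{eq:inner}, and note that $\Theta''(1)=1$ for $\KL_h$ and $\Theta''(1)=\frac12$ for $H_h^2$.
\end{proof}

\subsection{Optimal splittings}

\begin{proof}[Proof of Proposition \ref{prop:average}]
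The remainder in \eqref{eq:main} is $\pi$-integrable. As $K$ is symmetric,
\[
\langle K,\sD V\rangle=\sum K_{ijk}(C^{-1})_{ii'}(C^{-1})_{jj'}\,\partial_kV_{i'j'}.
\]
The growth assumptions justify an integration by parts, which gives $\int\langle K,\sD V\rangle\pi=-2\int\langle V_\pi,V\rangle\pi$. It remains to complete the square.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
The tensor $T_{ijk}=\partial_j\partial_kF_i$ is symmetric, $K=\frac12\sigma^4T$, and $[M,A]$ is antisymmetric. By \eqref{eq:V}, $V/\sigma^2=S_0+\frac16A^2-\frac14\partial_NM$, with $S_0$ free of the splitting. Let $G_{kl}=\sum_{ij}T_{ijk}T_{ijl}$, a positive semidefinite matrix. Using $DN=M-A$ we find, up to terms free of the splitting,
\[
J=\Big|S_0+\frac16A^2-\frac14\partial_nM\Big|^2+\frac{\sigma^2}8\Tr(GA)-\frac{\sigma^2}{16}\partial_n\Tr G .
\]
The first claim holds because $A+(A^2)^{1/2}$ is positive semidefinite. The second holds because the matrix square root is operator concave, so that $Y\mapsto-\Tr(GY^{1/2})$ is convex.
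\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $x^*=0$ and write $x=\sigma y$. Under $\pi_\sigma$, the density of $y$ is proportional to $1_{\mathcal R}(\sigma y)\exp(-2(U(\sigma y)-U(0))/\sigma^2)$. This function is at most $e^{-2c|y|^2}$, is bounded below on a small ball uniformly in $\sigma\le1$, and tends pointwise to $e^{y^\top M_*y}$. So the moments of $y$ are bounded uniformly in $\sigma$, and its density converges pointwise to a Gaussian one.

\medskip\noindent
(i) It suffices to show $H_h^2(\sigma y)\le c\,\sigma^2h^3(1+|y|)^c$. After dividing the state by $\sigma$, the noise has unit covariance, the linear part is still $M_*y$, and the drift is
\[
F^\sigma(y)=F(\sigma y)/\sigma=\int_0^1DF(s\sigma y)\,y\,ds .
\]
This is smooth in $(\sigma,y)\in[0,1]\times\R^d$, with derivatives of polynomial growth, $F^0(y)=M_*y$ and $|D^2F^\sigma(y)|\le c\sigma(1+|y|)^c$. Its Jacobian is symmetric and uniformly bounded above. By the variational equations, all derivatives in $(t,\sigma,y)$ of the flow $f_t(y)$ of $F^\sigma(y)-M_*y$ have polynomial growth in $y$, uniformly in $t,\sigma\in[0,1]$.

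We compare both laws with the local linearization of \citet{shoji}. Put $M=DF^\sigma(y)$, and let $dY_s=(F^\sigma(y)+M(Y_s-y))ds+dW_s$ with $Y_0=y$. The law $\gamma_h$ of $Y_h$ is Gaussian with mean $\bar y=y+\int_0^he^{Ms}F^\sigma(y)ds$ and covariance $h\Xi^2$, where $\Xi=(\int_0^1e^{2hMs}ds)^{1/2}$. Since $|e^{Ms}|\le c$, we have $\E|Y_s-y|^k\le cs^{k/2}(1+|y|)^c$ for each $k$. Girsanov's theorem and the data processing inequality give
\begin{equation}\label{eq:ll}
\KL(\gamma_h\,\|\,p_h)\le\frac12\int_0^h\E\big|F^\sigma(Y_s)-F^\sigma(y)-M(Y_s-y)\big|^2ds\le c\,\sigma^2h^3(1+|y|)^c .
\end{equation}

Let $\Xi_*$ be the value of $\Xi$ at $\sigma=0$, and define $r$ by
\[
z+r(z)=\tau^{-1}\Xi^{-1}\Big(f_{h/2}\big(e^{M_*h}f_{h/2}(y)+\tau\Xi_*z\big)-\bar y\Big).
\]
The smallest eigenvalue of $\Xi^2$ is at least $(1+2|M|)^{-1}$. So $r$ is smooth in $(\tau,\sigma,z)$, including at $\tau=0$ and $\sigma=0$, with derivatives of polynomial growth in $(y,z)$. It vanishes at $\sigma=0$. Moreover, both $f_{h/2}(e^{M_*h}f_{h/2}(y)+\tau\Xi_*z)$ and $\bar y+\tau\Xi z$ have the Taylor expansion $y+\tau z+\tau^2F^\sigma(y)+\frac12\tau^3Mz$ up to third order in $\tau$. Hence $r$ and its first two $\tau$-derivatives vanish at $\tau=0$. Integrating the derivative $\partial^4/\partial\sigma\partial\tau^3$, we obtain
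\[
|r|+|D_zr|\le c\,\sigma\tau^3(1+|y|+|z|)^c .
\]
The map $z\mapsto z+r(z)$ is injective with positive Jacobian determinant. A change of variables and Gaussian integration by parts give
\[
\KL(q_h\,\|\,\gamma_h)=\int\Big(\tfrac12|r|^2+\Tr D_zr-\log\det(I+D_zr)\Big)\phi\,dz .
\]
For any matrix $E$ with $\det(I+E)>0$,
\[
\Tr E-\log\det(I+E)\le c|E|^2\big(1+|\log\det(I+E)|\big),
\]
as one sees by treating $|E|\le\frac12$ and $|E|>\frac12$ separately. By Liouville's formula, $|\log\det(I+D_zr)|$ has polynomial growth in $(y,z)$. So $\KL(q_h\|\gamma_h)\le c\,\sigma^2h^3(1+|y|)^c$. Together with \eqref{eq:ll}, the inequality $H^2\le\KL$ and the triangle inequality for $H$, this proves (i).

\medskip\noindent
(ii) We return to the original variables and now write $M=M_*$. Put $n=N(0)$, $T=\partial_nDF(0)$ and $E=[M,A]$. The matrix $T$ is symmetric and $E$ is antisymmetric. Let $\psi_h=f_{h/2}\circ\mu_h\circ f_{h/2}$. Theorem \ref{thm:moments} with $\Sigma=0$ and $L(0)=-n$ gives
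\begin{equation}\label{eq:B0}
\psi_h(0)=h^3B_0+O(h^4),\qquad 24B_0=(T+M^2+2AM-MA)n .
\end{equation}
For small $|t|$, define
\[
Y(t)=e^{At}Df_t(0)e^{-Mt}=I+t^2Y_2+t^3Y_3+O(t^4).
\]
The variational equation for $Df_t(0)$ reads $DF(f_t(0))=e^{-At}(Y'Y^{-1}+YMY^{-1})e^{At}$. Expanding the right side,
\begin{equation}\label{eq:hess}
DF(f_t(0))=M+t(2Y_2+E)+t^2\big(3Y_3+[Y_2,M+2A]+\tfrac12[E,A]\big)+O(t^3).
\end{equation}
In particular $2Y_2=T-E$, so $Y_2+Y_2^\top=T$. We claim that the lower bound in (ii) holds unless
\begin{equation}\label{eq:three}
B_0=0,\qquad Y_3=0,\qquad T=\tfrac23(A^2-M^2).
\end{equation}

Fix a small $h=2t$ and a point $y$, start at $x=\sigma y$, and let $\sigma\to0$. We use the fact that the Hellinger distance is lower semicontinuous under weak convergence. If $\psi_h(0)\ne0$, the two laws converge to different point masses, so $H_h^2\to2$ and $\bar H^2\to2$. By \eqref{eq:B0}, this is the case for all small $h$ if $B_0\ne0$.

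If $\psi_h(0)=0$, then $\mu_h(f_t(0))=f_{-t}(0)$, and the Jacobian of $f_t$ at this point is $Df_{-t}(0)^{-1}=e^{Mt}Y(-t)^{-1}e^{-At}$. Put $\Gamma_A=\int_{-t}^te^{2As}ds=2tI+\frac43t^3A^2+O(t^5)$, and define $\Gamma_M$ likewise. The variable $X_h/\sigma$ converges in law to the solution of the linearized equation, and the delta method applies to $\St(\sigma y)/\sigma$. After multiplying both by the invertible matrix $h^{-1/2}Y(-t)e^{-Mt}$, the limits are Gaussian, with means and covariances
\[
\Big(h^{-1/2}Y(-t)e^{Mt}y,\ h^{-1}Y(-t)\Gamma_MY(-t)^\top\Big)\qquad\text{and}\qquad\Big(h^{-1/2}Y(t)e^{Mt}y,\ h^{-1}\Gamma_A\Big).
\]
The means differ by $\sqrt2\,t^{5/2}(Y_3+O(t))y$. The covariances are $I+O(t^2)$ and differ by $t^2(\frac23(A^2-M^2)-T)+O(t^3)$. Near the standard normal law, the squared Hellinger distance between Gaussian laws is comparable to the squared distance between their parameters, since the Fisher information is nondegenerate. After a common translation, this applies uniformly in $|y|\le1$. Fatou's lemma on that ball gives $\liminf_{\sigma\to0}\bar H^2\ge ch^5$ if $Y_3\ne0$ or $T\ne\frac23(A^2-M^2)$. This proves the claim.

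It remains to show that \eqref{eq:three} forces $n=0$ and $A=M$. The matrices $2A+M$, $A+M$ and $A+2M$ are all negative definite. The left side of \eqref{eq:hess} is symmetric, so the antisymmetric part of its $t^2$ coefficient vanishes. The commutator of $E$ with a symmetric matrix is symmetric, and $Y_3=0$, so this says that $[T,M+2A]=0$. Hence
\[
0=[A^2-M^2,M+2A]=-(A+2M)E-E(A+2M).
\]
As $A+2M$ is definite, $E=0$. Thus $A$ and $M$ commute, and \eqref{eq:B0} becomes
\[
0=72B_0=(2A+M)(A+M)n .
\]
So $n=0$, and therefore $T=0$. Then $(A-M)(A+M)=0$, which gives $A=M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fhn}]
The only entry of $P$ that can be nonzero is $P_{11}=g'-a$, and that of $K$ is $K_{111}=\frac12\sigma_1^4g''$. Put $s=V_{11}/\sigma_1^2$. By \eqref{eq:V},
\[
12s=(4F_1-3N_1)g''+2\big(a^2-(g')^2\big)+2\sigma_1^2g''',\qquad 12V_{12}=-\sigma_1\sigma_2\nu(g'-a),\qquad V_{22}=0 .
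\]
Hence $J=s^2+\frac1{72}\nu^2(g'-a)^2+\frac12\sigma_1^2g''\partial_1s$. Up to terms free of the splitting, $\partial_1s$ equals $\frac14(ag''-ng''')$, and $ng''$ equals $\frac23a^2-4s$. Since $g''\ne0$, we may use $(a,s)$ as coordinates, and up to such terms
\[
J=s^2+\tfrac12\sigma_1^2g'''s-\tfrac1{12}\sigma_1^2g'''a^2+\tfrac18\sigma_1^2(g'')^2a+\tfrac1{72}\nu^2(g'-a)^2 .
\]
As $g'''<0$, this quadratic is strictly convex. Its minimum is at $s=-\frac14\sigma_1^2g'''$ and the stated $a$, and solving for $n$ gives the result. For $d=1$ the computation is the same without $V_{12}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lorenz}]
Take $C=I$. If $K\equiv0$, differentiating in $x$ gives $\lambda\cdot D^3F[\lambda,\lambda,w]=0$ for all $\lambda$ and $w$. In particular $\lambda\cdot D^3F[\lambda,\lambda,\lambda]=0$. Differentiating this in $\lambda$ along $w$ gives
\[
w\cdot D^3F[\lambda,\lambda,\lambda]=-3\lambda\cdot D^3F[\lambda,\lambda,w]=0 .
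\]
So $F$ has degree at most two. For such $F$ we have $K[\lambda]=\lambda\cdot Q(\lambda)$, which proves the equivalence. Assumption \textbf{A2} then holds with $\Lambda=C^{-1}$, and \eqref{eq:main} reduces to $\frac14h^4\|V\|^2+O(h^5)$. Finally $\Delta_CM=0$, so for $A=DF(x)$ formula \eqref{eq:V} becomes $12V=RC+CR^\top$ with $R=2\partial_FM-\frac32\partial_NM$. This vanishes at $x$ when $N(x)=\frac43F(x)$.
\end{proof}

\end{document}
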